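**SHARP REGULARITY OF OPTIMAL DECISION RULES IN STRONGLY CONVEX N-STAGE PROGRAMS WITH LIPSCHITZ DATA**

Claude

*Autonomous unpublished manuscript*

A decision rule that is to be tabulated or approximated should depend on the observations in an orderly way, yet the general existence theorems promise only measurability. We ask how much more is true when the data are Lipschitz, the cost is strongly convex and the constraints are strictly feasible. The model is that of Rockafellar [1].

At stage $k=1,\dots,N$ one observes $\xi_k\in R^{\nu_k}$ and then selects $x_k\in R^{n_k}$. We assume $\nu_k\ge1$ for $k\ge2$, but allow $\nu_1=0$, meaning that the first decision precedes all observation. The $\xi_k$ are independent, with distributions $\sigma_k$ having compact supports $\Xi_k$. The products of these are $\sigma$ and $\Xi$. A superscript $k$ indicates the first $k$ factors, as in $\xi^k,x^k,\Xi^k,\sigma^k$. The *uniform case* is the one where each $\sigma_k$ is Lebesgue measure on $[0,1]^{\nu_k}$.

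Let $X\subset R^n$ be compact and convex with nonempty interior, where $n=\sum n_k$. Let $f_0,\dots,f_m$ be continuous on $\Xi\times R^n$ and convex in $x$, and put
$$D(\xi)=\{x\in X\mid f_i(\xi,x)\le0,\ i=1,\dots,m\}.$$
Denote by $\mathcal N$ the space of bounded Borel functions $x:\Xi\to R^n$ that are nonanticipative, in the sense that $x_k$ depends only on $\xi^k$. The problem is

(P)  minimize $\Phi(x)=Ef_0(\xi,x(\xi))$ over the $x\in\mathcal N$ with $x(\xi)\in D(\xi)$ for every $\xi\in\Xi$.

Requiring $x$ to be continuous gives $(P_{\mathcal C})$, and imposing the constraints only almost everywhere gives $(P_{\mathcal L})$. We call the problem *regular* if the following hold.

a) For some $\kappa$, $|f_i(\xi,x)-f_i(\eta,x)|\le\kappa|\xi-\eta|$ whenever $\xi,\eta\in\Xi$, $x\in X$, $0\le i\le m$.

b) Some continuous $x^\circ\in\mathcal N$ with values in $X$ satisfies $f_i(\xi,x^\circ(\xi))\le-\delta<0$ for all $\xi$ and $1\le i\le m$.

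c) $f_0(\xi,x)-|x|^2$ is convex in $x$.

A distribution with a positive Lipschitz density relative to $\sigma$ is also covered, since the density can be absorbed into $f_0$ and the cost rescaled.

Let $\mathcal X$ be the set of $X$-valued members of $\mathcal N$, and $\mathcal Y$ the set of $m$-tuples of finite nonnegative Borel measures on $\Xi$. Define
$$L(x,y)=\Phi(x)+\sum_{i=1}^m\int f_i(\xi,x(\xi))\,y_i(d\xi).$$
We shall use the following case of [1, Theorem 4 and Corollary], which rests on work of Rockafellar and Wets [2]. *Under* b) *one has*
$$\min(P)=\min(P_{\mathcal L})=\inf(P_{\mathcal C}),\tag{1}$$
*and every solution $\bar x$ of* (P) *belongs to a saddle point $(\bar x,y)$ of $L$ on $\mathcal X\times\mathcal Y$.* We call such an $\bar x$ an *optimal rule*. Under c) it is unique up to null sets.

In [1] the optimal rule is a Borel function that can be approximated in measure by continuous ones, and attainment in $(P_{\mathcal C})$ is judged improbable. Our aim is to find how far these conclusions can be improved for regular problems. There are three answers.

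1. The functions of a single observation that occur in optimal rules are characterized by one inequality (Theorems 1 and 2).
2. In the uniform case with at least two nontrivial observations, all optimal rules have modulus of continuity $O(\omega)$ outside sets of arbitrarily small measure if and only if $\int_0^1\omega(h)^{-2}dh<\infty$ (Theorem 3). This threshold does not depend on $N$.
3. In the uniform case there is always an optimal rule of Baire class 2, and we determine the dimensions $\nu_k$ for which class 1, or continuity, can be guaranteed (Theorem 4).

The closest earlier results known to us are deterministic. Hölder stability of order $1/2$ under quadratic growth is classical [3, §4.4]. Mitra and Sorger [4] characterize the pairs of policy and value functions of concave dynamic programs, and Baes, Diehl and Necoara [5] realize arbitrary continuous maps by parametric convex programs. Lemma 2 below is in the same spirit. The difference here is that an early optimal decision may leave the later stages with no strictly feasible response, and that it anticipates their cost. The negative results depend on prices for nonanticipativity, a notion developed in [6].

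We begin with what the multipliers say about $\bar x$. Fix $k$ and write $\xi=(a,s,b)$, with past $a\in\Xi^{k-1}$, present $s\in\Xi_k$ and future $b$. Let $Z(a,s)=\bar x(a,s,\cdot)$, regarded as an element of $L^2(\sigma_{k+1}\times\dots\times\sigma_N;R^n)$, or of $R^n$ if $k=N$. Let $w(a,s)$ be the expectation of $f_0(\xi,\bar x(\xi))$ over $b$.

**THEOREM 1.** *Let $\bar x$ be an optimal rule of a regular problem. There is a summable $\lambda_k:\Xi^k\to[0,\infty)$, bounded if $k=1$, such that for almost every $a$*
$$\|Z(a,t)-Z(a,s)\|^2\le w(a,t)-w(a,s)+\lambda_k(a,s)|t-s|\tag{2}$$
*for all $s,t$ in a subset of $\Xi_k$ of full measure (depending on $a$).*

*Proof.* Take a saddle point $(\bar x,y)$. Then $f_i(\xi,\bar x(\xi))=0$ for $y_i$-almost every $\xi$. Since $\bar x$ minimizes $L(\cdot,y)$, condition c) gives
$$L(x,y)-L(\bar x,y)\ge E|x-\bar x|^2\qquad(x\in\mathcal X).\tag{3}$$
Let $\mu$ be the projection of $y_1+\dots+y_m$ on $\Xi^k$. Outside a $\sigma^k$-null Borel set $T$ it has a finite summable density $\varphi$ relative to $\sigma^k$. Put $\lambda_k=\kappa(1+\varphi)$.

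Fix $t\in\Xi_k$ and a Borel set $A\subset\Xi^k\setminus T$. Define $x(a,s,b)=\bar x(a,t,b)$ for $(a,s)\in A$, and $x=\bar x$ elsewhere. The first $k-1$ decisions are unchanged, so $x\in\mathcal X$. Because $\bar x$ is feasible at every point, a) gives $f_i(\xi,x(\xi))\le\kappa|t-s|$ over $A$ for $i\ge1$. Using a) also for $f_0$, we obtain from (3) the inequality (2) integrated over $A$. Thus for each $t$, (2) holds for almost every $(a,s)$.

By Fubini's theorem, for almost every $a$ there is a set $S'$ of full measure such that each $t\in S'$ satisfies (2) for almost every $s$. Choose a countable dense subset of $\{(t,Z(a,t),w(a,t))\mid t\in S'\}$. For $s$ outside one null set, (2) holds on this subset, and hence by passage to the limit for all $t\in S'$.

Finally, let $k=1$ and let $A\subset\Xi_1$ be any Borel set. Take $x=x^\circ$ for $\xi_1\in A$ and $x=\bar x$ elsewhere. Then (3) yields $\delta\mu(A)\le2\sigma_1(A)\max_{\Xi\times X}|f_0|$, so $\varphi$ can be taken bounded. ∎

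Adding (2) to the inequality with $s$ and $t$ exchanged gives
$$2\|Z(a,t)-Z(a,s)\|^2\le(\lambda_k(a,s)+\lambda_k(a,t))\,|t-s|.\tag{4}$$
This is a Sobolev condition of order $1/2$ in the pointwise form of Hajłasz [7]. A chaining argument familiar in that theory extracts more from (2) itself.

**LEMMA 1.** *Let $S\subset[0,1]$ have full Lebesgue measure, let $g$ map $S$ into a normed space, and suppose*
$$\|g(t)-g(s)\|^2\le w(t)-w(s)+\lambda(s)|t-s|\qquad(s,t\in S),\tag{5}$$
*where $w$ is real-valued and $\lambda\ge0$ is finite and summable. Then $\|g(t)-g(s)\|^2\le12\int_s^t\lambda$ for $s<t$ in $S$. In particular, $g$ is uniformly continuous.*

*Proof.* Put $M=\int_s^t\lambda$. Divide $[s,t]$ into equal intervals of length $\ell$. In each pick $u_i\in S$ such that $\lambda(u_i)\ell$ is at most the integral of $\lambda$ over that interval. Applying (5) along the chain $s,u_1,u_2,\dots,t$ gives $w(s)-w(t)\le\lambda(s)\ell+2M$. Letting $\ell\to0$, and arguing symmetrically, we get $|w(t)-w(s)|\le2M$. The same bound holds for any two points of $S\cap[s,t]$.

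Now choose $u$ in that set with $\lambda(u)(t-s)\le M$. By (5), both $\|g(t)-g(u)\|^2$ and $\|g(s)-g(u)\|^2$ are at most $3M$. ∎

**COROLLARY.** *In the uniform case, the distribution of an optimal rule of a regular problem has connected support.*

*Proof.* Otherwise there is a Lipschitz function $\phi$ such that $\phi(\bar x)$ lies almost surely in $\{0,1\}$ and is not essentially constant. Suppose $\phi(\bar x)$ is essentially a function of $\xi^k$, as it is for $k=N$. By Theorem 1 and Lemma 1, it is essentially continuous, hence essentially constant, on almost every line parallel to a coordinate axis of $\xi_k$. It is therefore essentially a function of $\xi^{k-1}$. Descending in $k$ gives a contradiction. ∎

Hölder continuity in place of a) would not suffice here. Take $N=2$, $\nu_1=0$, $\nu_2=1$, $X=[0,1]^2$, the cost $Mx_1+|x|^2$, and the constraint $((\xi_2-\frac12)^+)^\beta(1-x_2)\le x_1$ with $0<\beta<1$. For $\xi_2>\frac12$ feasibility implies $x_2^2\ge1-2x_1(\xi_2-\frac12)^{-\beta}$. Hence for large $M$ the solution has $x_1=0$, with $x_2$ the indicator of $\{\xi_2>\frac12\}$.

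We turn to the construction of problems with a prescribed solution. Call a function *realizable* if it agrees almost everywhere with a subvector of the optimal rules of some regular problem with the given $\sigma$. Call a Borel function $\lambda:\Xi\to[0,\infty)$ *admissible* if $E[\lambda\mid\xi_1]$ is essentially bounded. Given points $\xi,\eta$, write $\Delta\xi=\eta-\xi$ and $\Delta g=g(\eta)-g(\xi)$.

**LEMMA 2.** *Let $z=(z_1,\dots,z_N)$ be bounded, Borel and nonanticipative. Let $p=(p_1,\dots,p_N)$ be Borel, with $|p|$ admissible and $E[p_k\mid\xi^k]=0$ for all $k$. Suppose there are a bounded real Borel function $w$, an admissible $\lambda$ and a constant $K>0$ such that*
$$|\Delta z|^2+|\Delta w|^2\le K(\Delta w-p(\xi)\cdot\Delta z)+\lambda(\xi)|\Delta\xi|\tag{6}$$
*for all $\xi,\eta$ in a set $S$ of full measure. Then $z$ is realizable, with $m=1$ and $X$ a box.*

In applications, components of $z$ and $p$ that are not specified are zero.

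*Proof.* Adjoin to the last stage the component $\theta=(R^2+2Kw-|z|^2)^{1/2}$, and put $\zeta=(z,\theta)$. For a large constant $R$ we have $\theta\ge R/2$, whence
$$|\Delta\theta|\le(2K|\Delta w|+2\sup|z|\,|\Delta z|)/R .$$
Enlarging $R$, we may assume $|\Delta\theta|^2\le|\Delta z|^2+|\Delta w|^2$. Then $|\Delta\zeta|^2$ is at most twice the right side of (6). Also
$$2K\Delta w=\Delta(|\zeta|^2)=2\zeta(\xi)\cdot\Delta\zeta+|\Delta\zeta|^2 .$$
With $q=\zeta-K(p,0)$, it follows that
$$q(\xi)\cdot(\zeta(\xi)-\zeta(\eta))\le\lambda(\xi)|\xi-\eta|\qquad(\xi,\eta\in S).$$

The function $\mu=1+|q|+\lambda$ is admissible. Using the $\ell^1$ norm $|\cdot|_1$, define
$$\psi(\eta,u)=\sup_{\xi\in S}\Big\{\frac{q(\xi)\cdot(\zeta(\xi)-u)}{\mu(\xi)}-|\eta-\xi|_1\Big\}.\tag{7}$$
This function is finite, Lipschitz in $(\eta,u)$ and convex in $u$, and $\psi(\eta,\zeta(\eta))\le0$ on $S$.

Let $u$ range over a box with nonempty interior containing the values of $\zeta$, its components being assigned to the same stages as those of $\zeta$. Adjoin a first-stage decision $r\in[0,r_0]$, where $r_0>0$ exceeds the maximum of $\psi$ over $\Xi$ and this box. Set
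$$f_0=Mr+r^2+|u|^2,\qquad f_1=\psi(\xi,u)-r,\qquad M=2\operatorname{ess\,sup}E[\mu\mid\xi_1].$$
This problem is regular.

For a feasible rule $(r,u)$, (7) gives $q\cdot(\zeta-u)\le\mu r$ on $S$. Nonanticipativity gives $E[(p,0)\cdot(u-\zeta)]=0$. Hence
$$2E[\zeta\cdot(u-\zeta)]=2E[q\cdot(u-\zeta)]\ge-M\,Er,$$
and so
$$\Phi(r,u)\ge\Phi(0,\zeta)+Er^2+E|u-\zeta|^2 .$$
But $(0,\zeta)$ is feasible for $(P_{\mathcal L})$. By (1), every optimal rule therefore equals $(0,\zeta)$ almost everywhere. ∎

For functions of one observation, this shows that Theorem 1 is the only restriction.

**THEOREM 2.** *Let $g:\Xi_k\to R^d$ be bounded and Borel. Then $g(\xi_k)$ is realizable if and only if* (5) *holds on a set $S$ of full $\sigma_k$-measure for some bounded Borel $w$ and some finite summable $\lambda\ge0$, with $\lambda$ bounded if $k=1$. In particular, the realizable functions of $\xi_1$ are, up to null sets, exactly the Hölder functions of order $1/2$.*

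*Proof.* Necessity follows from (2) at one suitable $a$. Conversely, let $Q\ge0$ be the right side of (5). Then $|w(t)-w(s)|\le Q+\lambda(s)|t-s|$. As $w$ is bounded, (6) holds with $z_k=g(\xi_k)$, $p=0$ and a multiple of $\lambda(\xi_k)$. The latter is admissible, by independence if $k\ge2$. For the last assertion, symmetrize (5) in one direction and take $w=0$ in the other. ∎

The nonsmooth function (7) can be traded for one additional stage. It has the form $\sup\{\beta\cdot u+\gamma-|\eta-\alpha|_1\}$ over a bounded set $G$ of triples $(\alpha,\beta,\gamma)$. Let $\rho>0$ bound $|u|$ on the box. Let $G'$ be the bounded open set of $(\alpha',\beta',\gamma')$ such that
$$\gamma-1<\gamma'<\gamma-|\alpha'-\alpha|_1-\rho|\beta'-\beta|$$
for some triple in $G$. Replacing $G$ by the closure of $G'$ does not alter $\psi$ on the box.

Now let $\xi_{N+1}=(\alpha,\beta,\gamma)$ be independent of $\xi$, with a $C^\infty$ density positive exactly on $G'$. Add a costless last decision $v$ with $|v|_\infty\le1$, and replace the constraint by
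$$\beta\cdot u+\gamma+v\cdot(\xi-\alpha)\le r .$$
The feasible rules $(r,u)$ are the same as before. Thus every example obtained from Lemma 2 also occurs in a quadratic program over a box with one linear constraint, whose coefficients are affine in the observations. That program is not strongly convex in $v$, and its last observation is not uniform.

We next consider dependence on all the observations together. A *modulus* is a concave nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We say that $x$ has *Lusin modulus* $\omega$ if, for each $\varepsilon>0$, there are a constant $C$ and a set of measure greater than $1-\varepsilon$ on which $|\Delta x|\le C\omega(|\Delta\xi|)$.

With only one nontrivial observation, (4) shows that optimal rules of regular problems have Lusin modulus $h^{1/2}$. A second observation destroys this, but further ones cause no additional loss.

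**THEOREM 3.** *In the uniform case, suppose at least two of the $\nu_k$ are positive, and let $\omega$ be a modulus. If*
$$\int_0^1\frac{dh}{\omega(h)^2}<\infty,\tag{8}$$
*then every optimal rule of every regular problem has Lusin modulus $\omega$. If* (8) *fails, there is a regular problem whose optimal rules satisfy no estimate $|\Delta\bar x|\le C\omega(|\Delta\xi|)$ on any set of positive measure.*

For instance, a modulus equal to $h^{1/2}(\log 1/h)^\beta$ near $0$ serves for all regular problems exactly when $\beta>1/2$.

*Proof.* The letter $C$ denotes varying constants. By monotonicity, (8) is equivalent to convergence of $\sum 2^{-j}\omega(2^{-j})^{-2}$, and also to that of $\sum4^{-j}\omega(4^{-j})^{-2}$.

Assume (8). Integrating (4), and changing one observation at a time, gives for every vector $h$
$$\int_{\Xi\cap(\Xi-h)}|\bar x(\xi+h)-\bar x(\xi)|^2d\xi\le C|h|.$$
For $j\ge0$ let $M_j(\xi)$ be the mean of $|\bar x(\cdot)-\bar x(\xi)|$ over $B_j(\xi)=\{\eta\in\Xi\mid|\eta-\xi|\le2^{-j}\}$. Then $EM_j^2\le C2^{-j}$, so $G=\sup_jM_j/\omega(2^{-j})$ is square summable.

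If $2^{-j-1}<|\Delta\xi|\le2^{-j}$ with $j\ge1$, then $B_j(\xi)\subset B_{j-1}(\eta)$, and these sets have comparable measures. Hence
$$|\Delta\bar x|\le M_j(\xi)+CM_{j-1}(\eta)\le C(G(\xi)+G(\eta))\,\omega(|\Delta\xi|),$$
where we used $\omega(4h)\le4\omega(h)$. Larger distances are covered by the boundedness of $\bar x$. The sublevel sets of $G$ are the required sets.

For the converse we use a lacunary curve with its frequencies distributed cyclically among the coordinates, as in Assouad's embedding [8]. Identify $\mathbb C$ with $R^2$, the dot denoting the real inner product. Put
$$e_j(s)=2^{-j}\exp(i4^js),\qquad j\ge0,\quad 0\le s\le1 .$$
Call a positive sequence $A=(A_j)$ *slow* if $A_j\le(3/2)^{|j-l|}A_l$ for all $j,l$. Congruences below are modulo a large integer $H$. Let $\Gamma_A(s)\in\mathbb C^H$ have $l$th component $\sum_{j\equiv l}A_je_j(s)$, and write $\Gamma$ for $\Gamma_A$ when all $A_j=1$. Define
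$$W_A=\sum_{j\equiv l,\ j\ne l}A_j\frac{4^l}{4^l-4^j}\,e_j\cdot e_l ,$$
$$Q_A(s,s')=W_A(s')-W_A(s)-\Gamma_A(s)\cdot(\Gamma(s')-\Gamma(s)).$$
The series converge absolutely for slow $A$. We claim that $H$ can be fixed so that, for every slow $A$ and $4^{-k-1}<|s'-s|\le4^{-k}$,
$$\tfrac1{10}A_k2^{-k}\le|\Gamma_A(s')-\Gamma_A(s)|\le CA_k2^{-k},\tag{9}$$
$$\tfrac1{100}A_k4^{-k}\le Q_A(s,s')\le CA_k4^{-k}.\tag{10}$$

Put $\rho_j=2^{-k-|j-k|}$. For $j\le k$ we have $|e_j'|\,|s'-s|\le\rho_j$, and for $j\ge k$ we have $|e_j|=\rho_j$. So $e_j$ oscillates by at most $2\rho_j$ between $s$ and $s'$. Moreover,
$$A_j\rho_j\le A_k2^{-k}(3/4)^{|j-k|},\qquad|\Delta e_k|\ge2^{1-k}\sin\tfrac18>\tfrac152^{-k}.$$
This gives the upper bound in (9). The lower bound follows from the component containing $e_k$, once $4\sum_{j\ge H}(3/4)^j\le1/10$.

The derivative of the $(j,l)$ term of $W_A$ is $A_je_j\cdot e_l'$, and $|e_j|$ is constant. Therefore
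$$Q_A=\tfrac12\sum_jA_j|\Delta e_j|^2+\sum_{j\equiv l,\ j\ne l}A_jR_{jl},\qquad R_{jl}=\int_s^{s'}(e_j(r)-e_j(s))\cdot e_l'(r)\,dr .$$
We have $|R_{jl}|\le6\rho_j\rho_l$. Indeed, for $l\le k$ direct estimation gives $2\rho_j\rho_l$. For $j\le k$, use $R_{jl}=\Delta e_j\cdot\Delta e_l-R_{lj}$. For $j,l>k$, the explicit primitive gives $(8/3+2)\rho_j\rho_l$.

The second sum in $Q_A$ is thus bounded in absolute value by
$$6A_k4^{-k}\sum_{|a|+|b|\ge H}(3/4)^{|a|+|b|}\qquad(a,b\text{ integers}),$$
which is at most $A_k4^{-k}/100$ for large $H$. The first term of $Q_A$ lies between $A_k4^{-k}/50$ and $CA_k4^{-k}$. This proves (10).

Suppose now that (8) fails, so that the numbers $\varepsilon_k=4^{-k}\omega(4^{-k})^{-2}$ have infinite sum. Choose $\delta_k\in(0,1]$ with $\sum\delta_k=\infty$ and $\delta_k/\varepsilon_k\to0$. The sum still diverges over $J=\{k\ge1\mid\delta_k\ge k^{-2}\}$. Hence there are intervals $I_k$ of length $\delta_k$, $k\in J$, covering every point of $[0,1]$ infinitely often. Define
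$$A_j(\tau)=1+\sum_{k\in J}(2/3)^{|j-k|}\,\delta_k^{-1}\big(1-\operatorname{dist}(\tau,I_k)/\delta_k\big)^+,\qquad\bar A_j=\int_0^1A_j(\tau)\,d\tau .$$
The sequences $A(\tau)$, $\sqrt{A(\tau)}$ and $\bar A$ are slow, and $\bar A_j\le11$. The suprema and Lipschitz constants of $A_j$ and $\sqrt{A_j}$ are at most $C(1+j)^4$.

Let $s$ be a coordinate of one observation and $\tau$ a coordinate of a later one. Assign the two components of $z$ to those two stages, and set
$$z=\big(\Gamma(s),\ \Gamma_{\sqrt{A(\tau)}}(s)\big),\qquad p=\big(\Gamma_{A(\tau)}(s)-\Gamma_{\bar A}(s),\ 0\big),\qquad w=W_{A(\tau)}(s)-W_{\bar A}(s).$$
These functions are bounded and uniformly Lipschitz in $\tau$, and $\int p\,d\tau=0$.

Consider two points with the same $\tau$ and with $4^{-k-1}<|\Delta s|\le4^{-k}$. By (9) and (10),
$$\Delta w-p\cdot\Delta z=Q_{A(\tau)}-Q_{\bar A}\ge\tfrac1{100}A_k(\tau)4^{-k}-C|\Delta s|,$$
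$$|\Delta z|^2\le CA_k(\tau)4^{-k},\qquad|\Delta w|\le Q_{A(\tau)}+Q_{\bar A}+|p|\,|\Delta\Gamma|\le C2^{-k}.$$
So (6) holds for such pairs with a constant $\lambda$. Changing $\tau$ in the second point alters the terms involving $z$ and $w$ by at most $C|\Delta\tau|$. Hence (6) holds for all pairs with a larger constant $\lambda$, and $z$ is realizable.

If $|\Delta z|\le C\omega(|\Delta\xi|)$ on a set of positive measure, some line in the $s$ direction meets that set in positive length. By Steinhaus's theorem on difference sets, the intersection contains pairs at distance $4^{-k}$ for all large $k$. By (9), $A_k(\tau)\varepsilon_k$ is then bounded for the $\tau$ of that line. This is impossible, since $A_k(\tau)\ge1/\delta_k$ infinitely often. ∎

It remains to see what can be had when no exceptional set is discarded, so that the rule must be feasible at every point. Functions of Baire class 0 are the continuous ones, and functions of class $\alpha+1$ are the pointwise limits of sequences of class $\alpha$. We use two standard facts [9, §24]. A function on $\Xi$ is of class 2 if inverse images of open sets are countable unions of $G_\delta$ sets. The restriction of a function of class 1 to a nonempty closed set has a point of continuity.

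**THEOREM 4.** *In the uniform case, let $c$ be the number of indices $k$ with $2\le k\le N$ and $\nu_1+\dots+\nu_k\ge2$. The least $\alpha$ such that every regular problem has an optimal rule of Baire class $\alpha$ is $\min\{c,2\}$.*

*Proof.* We first prove the upper bounds. Let $\bar x$ be an optimal rule. By (4), $\bar x_1$ has a continuous version. By Theorem 1 and Lemma 1, so has $\bar x_2$ if $(\nu_1,\nu_2)=(0,1)$. Thus $\bar x^{N-c}$ has a continuous nonanticipative version $u$. If $c=0$, then $u$ is feasible everywhere, because the graph of $D$ is closed, and so it is optimal.

If $c=1$, the set $\{v\mid(u(\xi),v)\in D(\xi)\}$ is nonempty for almost every $\xi$, hence by compactness for every $\xi$. Let $v(\xi)$ be the unique minimizer of $f_0(\xi,u(\xi),\cdot)$ on it. Over a fixed closed ball containing the last-stage projection of $X$, minimize instead
$$f_0+j\Big(\operatorname{dist}(\cdot,X)+\sum_{i\ge1}f_i^+\Big),$$
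with the earlier decisions held at $u(\xi)$. The minimizer is unique, so it is continuous in $\xi$, and it converges to $v(\xi)$ as $j\to\infty$. Hence $(u,v)$ is of class 1. It is feasible and costs no more than $\bar x$.

For general $c$, call a function *piecewise continuous* if its domain is a countable disjoint union of $G_\delta$ sets on each of which it is continuous. Such a function on $\Xi$ is of class 2.

A multifunction on a $G_\delta$ set, with relatively closed graph and nonempty convex values in a bounded part of $R^d$, has a piecewise continuous selection. To see this, project its values on the first axis, obtaining intervals with closed graph. Select the first rational in the interval, in a fixed enumeration, if there is one. Otherwise the interval is a single point, and we select that point. A given rational belongs to the interval on a relatively closed set, so it is selected on a $G_\delta$ set. The remaining set is also a $G_\delta$, and there the selection is bounded with closed graph, hence continuous. On each piece, fix the first coordinate in this way and repeat with the next.

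Put $D_N=D$. Recursively, let $D_k(\xi^k)$ be the intersection, over $s\in\Xi_{k+1}$, of the projections of $D_{k+1}(\xi^k,s)$ on the first $k$ stages. These multifunctions have convex values and compact graphs, and $\bar x^k\in D_k$ everywhere. By Lusin's theorem there are sets $S_k\subset\Xi^k$ of full measure, each a countable disjoint union of compact sets on which $\bar x_k$ is continuous. We may arrange that $S_k\subset S_{k-1}\times\Xi_k$ for $k\ge2$.

We construct inductively a piecewise continuous selection $x^k$ of $D_k$ equal to $\bar x^k$ on $S_k$. On $S_k$ take $x_k=\bar x_k$. The complement splits into countably many $G_\delta$ sets on which $x^{k-1}$ is continuous. On each of them, apply the selection just described to $\{v\mid(x^{k-1},v)\in D_k\}$. This set is nonempty by the definition of $D_{k-1}$, or because it contains $\bar x_1$ if $k=1$. The resulting $x^N$ is an optimal rule of class 2.

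For the lower bounds we build generations of closed cubes in the variables $(s,t,\tau)$. A cube $B$ has center $(s_B,t_B,\tau_B)$ and half-side $\rho_B$. Its *core* is the concentric open cube of half-side $\rho_B/2$. Generation 0 consists of $[0,1]^3$.

Let $B$ be of generation $d-1$, with core $I\times V$, where $I$ is an $s$-interval. Choose a nowhere dense compact set $Y\subset I$ of positive length, and put $F_B=Y\times V$. Choose a sequence in $(I\setminus Y)\times V$ that clusters at every point of $F_B$, with distinct first coordinates whose distance from $Y$ tends to zero. These points are the centers of the children $B'$ of $B$.

The first coordinates accumulate only in $Y$. We can therefore choose positive $g_{B'}\le2^{-d}$ so that the intervals $|s-s_{B'}|<g_{B'}$ are disjoint and lie in $I\setminus Y$, and so that the cubes with $\rho_{B'}=g_{B'}^2$ lie in the core of $B$. The intervals belonging to one generation are then all disjoint. Every open set meeting $F_B$ contains a child of $B$.

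Let $\chi(r)=\min\{1,(2-2r)^+\}$. Summing over generation $d\ge1$, define
$$u_d=\sum_B\chi\big(|(s,t)-(s_B,t_B)|_\infty/\rho_B\big),\qquad v_d=\sum_B\chi\big(|(s,t,\tau)-(s_B,t_B,\tau_B)|_\infty/\rho_B\big).$$
At each point at most one term of either sum is nonzero. Both sequences decrease in $d$, and $0\le v_d\le u_d\le1$. The set $\{u_d>0\}$ has measure at most $2\cdot4^{-d}$. So the number $e=e(s,t)$ of indices with $u_d>0$ is finite on a set $S$ of full measure. We work on $S$, setting the functions defined below equal to zero elsewhere.

For $\xi=(s,t,\tau)\in S$ and $d\le e$, let $B$ be the cube contributing to $u_d(\xi)$. Put
$$\ell_d=2/\rho_B,\qquad\lambda_d=\begin{cases}2/\rho_B&\text{if }|\tau-\tau_B|<g_B,\\2/g_B&\text{otherwise.}\end{cases}$$
For $d>e$ put $\ell_d=\lambda_d=0$. With $e$ and all coefficients evaluated at $\xi$, we have
$$\Delta u_d\ge-\ell_d|\Delta\xi|\quad(d\ge1),\qquad|\Delta v_d|\le\lambda_d|\Delta\xi|\quad(d\le e).\tag{11}$$
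The first inequality holds because all terms are nonnegative and the term of $B$ is $2/\rho_B$-Lipschitz. The second is trivial if $|\Delta\xi|\ge g_B/2$. Otherwise, since $\rho_B\le g_B/2$, only $B$ can contribute at the two points. Its term is $2/\rho_B$-Lipschitz, and it vanishes at both points if $|\tau-\tau_B|\ge g_B$.

For each $s$ at most one cube $B$ of generation $d$ is involved, so
$$\int\ell_d\,dt\le4,\qquad\iint\lambda_d\,dt\,d\tau\le2\rho_B\Big(\frac{4g_B}{\rho_B}+\frac2{g_B}\Big)\le12\cdot2^{-d}.$$
Consequently $\ell=\sum2^{-d}\ell_d$ and $\lambda=\sum\lambda_d$ are admissible whenever $s,t,\tau$ are distinct coordinates of the observations and $t,\tau$ are revealed after stage 1. For $\ell$ and $\ell_d$, only $s$ and $t$ are needed.

If $c\ge1$, take $s,t$ to be the first and last scalar coordinates of $\xi$. By (11),
$$|\Delta u_1|^2\le|\Delta u_1|\le\Delta u_1+2\ell_1|\Delta\xi|.$$
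Thus $u_1$ is realizable, by Lemma 2 with $z_N=w=u_1$ and $p=0$. A continuous version of $u_1$ would equal 1 on the $(s,t)$-projections of the first-generation cores, and hence on the projection of $F_{[0,1]^3}$. But $u_1=0$ on that set, which has positive area. So class 0 does not suffice.

If $c\ge2$, take $s,t$ to be the first and last scalar coordinates of $\xi^{N-1}$, and $\tau$ a coordinate of $\xi_N$. Define
$$z_{N-1}=u=\sum_d2^{-d}u_d,\qquad z_N=v=\sum_d(-1)^{d+1}v_d .$$
Both take values in $[0,1]$. By (11),
$$U:=\Delta u+\ell|\Delta\xi|\ \ge\ 2^{-e-1}u_{e+1}(\eta)\ \ge\ 0 .$$
Put $\pi(\xi)=2^{e+1}$ if $e=0$, or if $|\tau-\tau_B|<g_B$ for the cube $B$ contributing to $u_e(\xi)$. Put $\pi(\xi)=0$ otherwise. Then $\bar\pi=\int\pi\,d\tau\le4$.

The series for $v$ alternates with decreasing terms, so $|\Delta v|\le\lambda|\Delta\xi|+v_{e+1}(\eta)$. If $\pi>0$, the last term is at most $u_{e+1}(\eta)\le\pi U$. If $\pi=0$, then $v_e(\xi)=0$, and the last term is at most $v_e(\eta)\le\lambda|\Delta\xi|$. In either case
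$$|\Delta v|\le\pi U+2\lambda|\Delta\xi|,\qquad|\Delta u|\le U+\ell|\Delta\xi|.$$
Take $w=5u$ and $p_{N-1}=\bar\pi-\pi$. We obtain
$$\begin{aligned}|\Delta z|^2+|\Delta w|^2&\le26|\Delta u|+|\Delta v|\\&\le26(5+\pi-\bar\pi)U+(26\ell+2\lambda)|\Delta\xi|\\&\le26(\Delta w-p\cdot\Delta z)+\big(26(6+\pi)\ell+2\lambda\big)|\Delta\xi| .\end{aligned}$$
Since $\ell$ does not depend on $\tau$ and $\bar\pi\le4$, the last coefficient is admissible, as is $|p|$. Also $E[p_{N-1}\mid\xi^{N-1}]=0$. By Lemma 2, $v$ is realizable.

Suppose $v'=v$ almost everywhere. By Fubini's theorem we may fix any other coordinates so that this remains true on the cube of $(s,t,\tau)$. On $F_B$, which has positive measure, $v$ equals 0 or 1 according as the generation of $B$ is even or odd. So $v'$ takes that value somewhere on $F_B$.

Let $F$ be the closure of the union of all the $F_B$. An open set meeting $F$ meets some $F_B$, and therefore contains a child and a grandchild of $B$. Hence $v'$ takes both values 0 and 1 on every nonempty relatively open subset of $F$. Its restriction to $F$ has no point of continuity, and so $v'$ is not of class 1. ∎

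**COROLLARY.** *In the uniform case, the infimum in $(P_{\mathcal C})$ is attained for every regular problem if and only if $N=1$, or $N=2$ with $(\nu_1,\nu_2)=(0,1)$. With three scalar observations, there is a regular problem having a single constraint for which no sequence of continuous functions converges at every point of $\Xi$ to an optimal rule.*
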